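# Hidden at Even Steps: Limits of Mechanism Comparison under Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private (DP) mechanisms can be compared through the metric $\Delta^{\leftrightarrow}$ of Kaissis et al. (2024), which measures the regret of using one in place of the other. We ask how small this distance can become when two mechanisms at distance at least $D$ are each composed $N$ times. For mechanisms with symmetric trade-off functions, the answer depends on the parity of $N$. For odd $N\ge3$, the distance remains at least $D^{N+1}$, and the exponent is optimal. For fixed even $N$, its infimum is $\exp(-\exp(\Theta(1/D)))$ as $D\to0$, and one pair of mechanisms exhibits this collapse at all even $N$ simultaneously. The even rate becomes $\exp(-\Theta(\rho/D^2))$ under $\rho$-zero-concentrated DP and $\exp(-\Theta(\varepsilon/D))$ under $\varepsilon$-DP. A difference in privacy can thus all but disappear at every second step and return at the next one.

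## 1 Introduction

Two DP mechanisms which meet the same $(\varepsilon,\delta)$-target can protect against attacks to different degrees. Kaissis et al. (2024) measure this discrepancy by the $\Delta$-divergence, the largest reduction in a membership inference adversary's Bayes error caused by replacing one mechanism with the other. Its symmetrisation $\Delta^{\leftrightarrow}$ is a metric. Their Theorem 3 shows that, under a moment condition, the $\Delta$-divergence between $N$-fold compositions is $O(N^{-1/2})$.

We study the limit of all such upper bounds: *how much of the difference between two mechanisms can composition erase?* Regret in one direction can vanish entirely, since Blackwell dominance can emerge. The question therefore concerns the metric. It also arises when a privacy curve is reported only for a complete run and one wants to know what it says about a single step.

**Contributions** Let $\omega_N(D)$ be the infimum of the distance between the $N$-fold compositions of two symmetric mechanisms whose distance is at least $D$. For odd $N\geq 3$ and $D\le1/80$, we prove

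$$D^{N+1}\le\omega_N(D)\le(12D)^{N+1}.$$

For even $N$, no power of $D$ is a lower bound. We prove lower bounds and construct matching examples in four classes:

| Both mechanisms are symmetric and satisfy | $\omega_N(D)$ for even $N$ |
|---|---|
| no further condition | $\exp(-\exp(\Theta(1/D)))$ |
| $(q,\rho)$-Rényi DP at one order $q>1$ | $\exp(-\exp(\Theta(1/(qD))))$ |
| $\rho$-zero-concentrated DP | $\exp(-\Theta(\rho/D^2))$ |
| $\varepsilon$-DP | $\exp(-\Theta(\varepsilon/D))$ |

Here $D\to0$ with the other parameters fixed, and the implied constants depend at most on $N$. The lower bounds behind the table are explicit and do not require symmetry.

**Related Work** The $\Delta$-divergence is a form of Le Cam's deficiency for binary experiments (Le Cam, 1964; Torgersen, 1991). Gomez et al. (2025) use it to assess concise privacy reports. For a *fixed* pair of non-trivial mechanisms, both Bayes errors, and hence the distance, decay exponentially in $N$ (Chernoff, 1952). Mu et al. (2021) show that, for generic pairs with bounded likelihood ratios, dominance at all large $N$ is equivalent to a strict ordering of the Rényi divergences. They also give a pair for which dominance holds at $N=2$ but fails at $N=3$. These results do not bound the composed distance from below in terms of the initial one.

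Our question is a stability problem for convolution roots. Such problems have been studied for sums of random variables (Prokhorov & Ushakov, 2002) and for autoconvolution equations (Gorenflo & Hofmann, 1994). It is classical that distinct real characteristic functions can have the same square (Feller, 1971, Section XV.2), although they cannot have the same odd power. We borrow from those examples the idea of reversing a sign on part of the spectrum. For mechanisms, analyticity rules out an exact reversal, and our task is to determine how closely it can be approximated.

Characteristic functions are used for privacy accounting by Zhu et al. (2022). The exponential tilt below is standard for symmetric channels (Richardson & Urbanke, 2008), and our continuation argument is an instance of Nevanlinna's two-constants theorem. To our knowledge, the odd-step inequality and the rates in the table are new.

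**Notation and Background** As in Kaissis et al. (2024), a mechanism $\mathcal M:(P,Q)$ is represented by a mutually absolutely continuous dominating pair, and $\mathcal M^{\otimes N}$ by $(P^{\otimes N},Q^{\otimes N})$. It is *symmetric* if $(P,Q)$ and $(Q,P)$ have the same trade-off function, which is a standing assumption in their work. We use

$$R_{\min}(\pi)=\int\min\{\pi\,dP,(1-\pi)\,dQ\},\qquad \Delta(\mathcal M\,\|\,\widetilde{\mathcal M})=\max_{\pi\in[0,1]}\big(R_{\min}(\pi)-\widetilde R_{\min}(\pi)\big).$$

The metric $\Delta^{\leftrightarrow}$ is the larger of the two directed divergences, and we abbreviate

$$\Delta_N=\Delta^{\leftrightarrow}(\mathcal M^{\otimes N}\,\|\,\widetilde{\mathcal M}^{\otimes N}).$$

Let $\mathsf D_q(\mathcal M)$ be the larger of the two Rényi divergences of order $q$ between $P$ and $Q$. The mechanism satisfies $(q,\rho)$-Rényi DP (RDP) if $\mathsf D_q(\mathcal M)\le\rho$. It satisfies $\rho$-zero-concentrated DP (zCDP) if $\mathsf D_q(\mathcal M)\le\rho q$ for all $q>1$, and $\varepsilon$-DP if $|\log dQ/dP|\le\varepsilon$. All proofs are in the Appendix.

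## 2 A Spectral Interpretation of the Bayes Error

Let $w$ be the image of the measure $\sqrt{dP\,dQ}$ under the privacy loss $\log dQ/dP$. The privacy loss then has law $e^{-y/2}dw(y)$ under $P$ and $e^{y/2}dw(y)$ under $Q$, so $\int e^{\pm y/2}dw=1$. Composition convolves these measures, and a mechanism is symmetric exactly when $w$ is even. Conversely, every even non-negative measure with $\int\cosh(y/2)\,dw=1$ defines a symmetric mechanism through these two laws.

The *spectrum* of the mechanism is

$$\varphi(z)=\int e^{izy}\,dw(y).$$

It is analytic for $|\operatorname{Im}z|<1/2$ and bounded by $1$ on the closed strip. The spectrum of $\mathcal M^{\otimes N}$ is $\varphi^N$. For a symmetric mechanism, $\varphi$ is real and even on $\mathbb R$.

Put $\pi_x=e^x/(1+e^x)$. Let $g_N(x)$ be $2\cosh(x/2)$ times the Bayes error of $\mathcal M^{\otimes N}$ minus that of $\widetilde{\mathcal M}^{\otimes N}$, with the difference taken at the prior $\pi_x$. Thus

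$$\Delta_N=\sup_x\frac{|g_N(x)|}{2\cosh(x/2)}.\tag{1}$$

**Lemma 1.** *Let $\mu$ be the Cauchy probability measure $d\mu(t)=dt/(2\pi(t^2+1/4))$. For any two mechanisms,*

$$g_N(x)=\int e^{-|x-y|/2}\,d(w^{*N}-\widetilde w^{*N})(y)=\int e^{-itx}\big(\varphi(t)^N-\widetilde\varphi(t)^N\big)\,d\mu(t).\tag{2}$$

*In particular,*

$$\Delta_N\le\tfrac12\int|\varphi^N-\widetilde\varphi^N|\,d\mu.\tag{3}$$

This explains the role of parity: an even number of compositions discards the sign of a real spectrum.

## 3 Comparisons after an Odd Number of Steps

**Theorem 1.** *Let $\mathcal M,\widetilde{\mathcal M}$ be symmetric. For every odd $N$,*

$$\Delta_N\ge\Delta_1^{\,N+1}.$$

*If both spectra are non-negative on $\mathbb R$, this holds for every $N\geq1$.*

The proof integrates the composed regret $g_N$ against the single-step difference $w-\widetilde w$. In the spectral domain, the resulting integrand is non-negative, so no cancellation occurs. The exponent cannot be lowered.

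**Proposition 1.** *For every $N\ge2$ and $0<D\le1/80$, there are symmetric mechanisms with three outputs each such that $\Delta_1\ge D$ and $\Delta_N\le(12D)^{N+1}$.*

A two-fold composition of a symmetric mechanism has a non-negative spectrum. The whole sequence of distances is therefore controlled by its first two terms.

**Corollary 1.** *For symmetric mechanisms and every $k\ge1$,*

$$\Delta_1^{\,2k}\le\Delta_{2k-1}\le(2k-1)\Delta_1\qquad\text{and}\qquad\Delta_2^{\,k+1}\le\Delta_{2k}\le k\Delta_2 .$$

Any loss which is worse than polynomial must thus occur between the first step and the second.

## 4 Comparisons after an Even Number of Steps

### 4.1 A General Lower Bound

**Theorem 2.** *Let $\mathcal M,\widetilde{\mathcal M}$ be mechanisms, not necessarily symmetric, with $\Delta_1\ge D>0$. Choose $S\in[1/2,1/D]$ such that*

$$\Lambda=(S-\tfrac12)\max\big\{\mathsf D_{S+1/2}(\mathcal M),\ \mathsf D_{S+1/2}(\widetilde{\mathcal M})\big\}$$

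*is finite, where $\Lambda=0$ if $S=1/2$. Then, for every $N\ge1$, we have $\Delta_N>0$ and*

$$\log\frac1{\Delta_N}\le4\big(N+e^{4/(SD)}\big)\Big(\Lambda+\log\frac5D\Big).$$

The proof takes $N$-th roots on the imaginary axis, where spectra are positive. It then carries the estimate to real frequencies of order $1/D$. Finite Rényi divergences widen the strip of analyticity and make this step less costly.

Taking $S=1/2$ requires no assumption and gives

$$\log(1/\Delta_N)\le4(N+e^{8/D})\log(5/D).\tag{4}$$

Taking $S=1/D$ gives, when both mechanisms satisfy $\rho$-zCDP or $\varepsilon$-DP respectively,

$$\log\frac1{\Delta_N}\le4(N+55)\Big(\frac\rho{D^2}+\log\frac5D\Big),\qquad \log\frac1{\Delta_N}\le4(N+55)\Big(\frac\varepsilon D+\log\frac5D\Big).\tag{5}$$

The first bound in (5) covers the subsampled Gaussian mechanisms used in DP-SGD.

### 4.2 Matching Constructions

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $q>1$ and $\rho,\varepsilon>0$. For all sufficiently small $D$, and in each case below, there are symmetric mechanisms with*

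$$\Delta(\mathcal M\,\|\,\widetilde{\mathcal M})\ge D\quad\text{and}\quad\Delta(\widetilde{\mathcal M}\,\|\,\mathcal M)\ge D$$

*such that:*

1. *both satisfy $(q,\rho)$-RDP and $\sup_{N\text{ even}}\Delta_N\le\exp(-e^{c/(qD)})$;*
2. *both satisfy $\rho$-zCDP and $\sup_{N\text{ even}}\Delta_N\le\exp(-c\rho/D^2)$;*
3. *both satisfy $\varepsilon$-DP and $\sup_{N\text{ even}}\Delta_N\le\exp(-c\varepsilon/D)$.*

The measures $w,\widetilde w$ have densities proportional to $b(y)(1\pm\cos\Omega y)$, where $b$ is a bump with a peak of width of order $D$, and $\Omega$ is of order $1/D$. Up to normalisation, the spectra are $A+B$ and $A-B$, with $A$ concentrated near $0$ and $B$ near $\pm\Omega$. Their even powers differ only through the overlap of $A$ and $B$. The privacy constraint limits the tails of $b$, and thereby how small this overlap can be.

In each pair, the privacy curves cross and either choice carries regret at least $D$. By Theorem 1, the same pair satisfies $\Delta_3\ge D^4$, however small $\Delta_2$ is.

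**Corollary 2.** *The four rates in the table of Section 1 hold. Moreover, in the class of all symmetric mechanisms, for $D$ below an absolute constant and every even $N\geq2$,*

$$\max\Big\{(N+1)\log\frac1{12D},\ e^{c/(2D)}\Big\}\le\log\frac1{\omega_N(D)}\le4(N+e^{8/D})\log\frac5D .$$

## 5 Discussion and Conclusion

Self-composition never makes two different privacy guarantees equal, and we have determined how close it can bring them. Suppose that the Bayes error function of an $N$-fold composition of a symmetric mechanism is known to within $\eta$. If $N$ is odd, any two single-step guarantees consistent with this information are within $(2\eta)^{1/(N+1)}$ of each other. If $N$ is even and fixed, the worst-case uncertainty is of order $1/\log\log(1/\eta)$. A Rényi guarantee at a single order does not change this rate.

These are worst-case statements. The mechanisms in Theorem 3 are purpose-built, the constants are not optimised, and we do not claim that the collapse occurs between subsampled Gaussian mechanisms. Theorem 1 uses symmetry, and its exponent is shown to be optimal only when no privacy budget is imposed. The best constant in the doubly exponential rate remains open.

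## Impact Statement

This work is theoretical. It cautions against treating close agreement between composed privacy curves as evidence of similarly close agreement between the underlying mechanisms.

## Appendix: Proofs

Throughout, $u=\varphi-\widetilde\varphi$ and $\psi=\varphi^N-\widetilde\varphi^N$.

### A.1 Proof of Lemma 1

By the definition of $w$,

$$R_{\min}(\pi)=\int\min\{\pi e^{-y/2},(1-\pi)e^{y/2}\}\,dw(y).\tag{6}$$

We have $\pi_x=e^{x/2}/(2\cosh(x/2))$ and $1-\pi_x=e^{-x/2}/(2\cosh(x/2))$. At $\pi=\pi_x$, the integrand is therefore $e^{-|x-y|/2}/(2\cosh(x/2))$. Applying this to both compositions gives the first equality in (2). The second follows from Fubini's theorem and $e^{-|x|/2}=\int e^{itx}d\mu(t)$. Finally, (1) and $\cosh\ge1$ give (3). ∎

We will also use that the integrand in (6) is at most $e^{-|y|/2}$.

### A.2 Proof of Theorem 1

For real $a,b$ and odd $N$,

$$(a^N-b^N)(a-b)\ge2^{1-N}|a-b|^{N+1}.\tag{7}$$

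Indeed, among intervals of a given length, the integral of $Ny^{N-1}$ is smallest over the one centred at $0$. If $a,b\ge0$, then (7) holds for every $N$, because $|a^N-b^N|\ge|a-b|^N$.

Integrate (2) against $w-\widetilde w$. Since $u$ is even, and by (1),

$$\int\psi u\,d\mu=\int g_N\,d(w-\widetilde w)\le\Delta_N\int2\cosh(x/2)\,d(w+\widetilde w)(x)=4\Delta_N .$$

Both spectra are real. Using (7), Jensen's inequality and (3) for a single step,

$$\int\psi u\,d\mu\ge2^{1-N}\Big(\int|u|\,d\mu\Big)^{N+1}\ge2^{1-N}(2\Delta_1)^{N+1}=4\Delta_1^{N+1}.\qquad∎$$

### A.3 Proof of Proposition 1

Write $[y]$ for the unit mass at $y$, and let $\theta=4D\le1/20$. Let $\tau_N$ count the sequences in $\{-1,0,1\}^N$ with sum zero. Since $\tau_2=3$, $\tau_3=7$ and $\tau_{m+n}\ge\tau_m\tau_n$, the number $a=\tau_N^{1/N}$ lies in $[\sqrt3,3]$. Define

$$\widetilde w=\theta\big([-y_0]+[0]+[y_0]\big),\qquad w=a\theta\,[0]+\frac{1-a\theta}{2\cosh(L/2)}\big([-L]+[L]\big),$$

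where $L>0$, and $y_0>0$ solves $\theta(1+2\cosh(y_0/2))=1$. Both measures define symmetric mechanisms. Moreover, $e^{y_0/2}\ge1/\theta-2$, so $e^{-y_0/2}\le2\theta$.

Let $L\to\infty$. For each fixed $n$, the total mass of $w^{*n}-(a\theta)^n[0]$ tends to zero. By (6), the Bayes error of $\mathcal M^{\otimes n}$ tends uniformly to $(a\theta)^n\min\{\pi,1-\pi\}$. Taking $n=1$ and $\pi=1/2$ gives

$$\lim_{L\to\infty}\Delta_1\ge\frac{(a-1)\theta}2-\theta e^{-y_0/2}\ge0.36\,\theta-2\theta^2>\frac\theta4=D.$$

The atom of $\widetilde w^{*N}$ at zero has mass $\tau_N\theta^N=(a\theta)^N$. Its contribution to (6) is exactly the limiting Bayes error of $\mathcal M^{\otimes N}$. The other atoms have total mass at most $(3\theta)^N$ and lie at $|y|\ge y_0$. Hence

$$\lim_{L\to\infty}\Delta_N\le(3\theta)^N\cdot2\theta<(12D)^{N+1}.$$

Both inequalities are strict, so a sufficiently large finite $L$ works. ∎

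### A.4 Proof of Corollary 1

For the lower bounds, apply Theorem 1 to $\mathcal M,\widetilde{\mathcal M}$ with $N=2k-1$, and to $\mathcal M^{\otimes2},\widetilde{\mathcal M}^{\otimes2}$ with $N=k$.

The upper bounds are the usual subadditivity of deficiencies. Composing both mechanisms with a third one, with measure $w'$, replaces $g_1$ by $g_1*w'$. Since $\int\cosh((x-y)/2)\,dw'(y)=\cosh(x/2)$, equation (1) shows that the distance does not increase. Now exchange the factors one at a time, or two at a time, and use the triangle inequality. ∎

### A.5 Proof of Theorem 2

By definition, $e^\Lambda$ is the largest of the four numbers $\varphi(\pm iS),\widetilde\varphi(\pm iS)$, and $\Lambda\ge0$. The function $s\mapsto\varphi(is)$ is convex and $|\varphi(t+is)|\le\varphi(is)$. Hence $u$ is analytic on $|\operatorname{Im}z|<S$, and $|u|\le2e^\Lambda$ there.

Fix any $d>0$ with $d\ge\Delta_N$. We prove the stated bound for $\log(1/d)$, which also shows that $\Delta_N>0$.

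**Step 1: $\psi$ is small on the imaginary axis.** For $x\ge0$, the normalisation $\int e^{y/2}dw^{*N}=1$ gives

$$0\le e^{-x/2}-\int e^{-|x-y|/2}dw^{*N}(y)\le\int_{y>x}e^{(y-x)/2}dw^{*N}(y)\le\int e^{S(y-x)}dw^{*N}(y)\le e^{N\Lambda-Sx}.$$

The same holds for $\widetilde w$, and the case $x\le0$ follows by reflection. Therefore $|g_N(x)|\le e^{N\Lambda-S|x|}$. By (1), also $|g_N(x)|\le2de^{|x|/2}$. Taking the geometric mean with weights $3/4$ and $1/4$, and using $S\ge1/2$,

$$|g_N(x)|\le(2d)^{1/4}e^{N\Lambda}e^{-S|x|/2}.$$

For real $|s|<1/2$, equation (2) and Fubini's theorem give

$$\psi(is)=(\tfrac14-s^2)\int e^{-sx}g_N(x)\,dx.$$

Both sides are analytic for $|\operatorname{Re}s|<S$, so the identity holds there too. For real $|s|\le S/4$ we have $|\frac14-s^2|\le S^2$, and thus

$$|\psi(is)|\le S^2(2d)^{1/4}e^{N\Lambda}\cdot\frac8S\le10Se^{N\Lambda}d^{1/4}.$$

**Step 2: taking roots.** Since $\Delta_1\ge D$, one of the mechanisms, say $\mathcal M$, has Bayes error at least $D$ at some prior. For $|s|\le1/2$, (6) gives $\varphi(is)\ge\int e^{-|y|/2}dw\ge D$. For $|s|\geq1/2$, convexity and $\varphi(\pm i/2)=1$ give $\varphi(is)\ge1\ge D$.

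Since $\widetilde\varphi(is)>0$, factoring the difference of $N$-th powers yields $|\psi(is)|\ge D^{N-1}|u(is)|$. Consequently, $|u(is)|\le2e^{\Lambda-\kappa}$ for $|s|\le S/4$, where

$$\kappa=\tfrac14\log(1/d)-\log(5S)-(N-1)\big(\Lambda+\log(1/D)\big).$$

As $S\le1/D$, the theorem follows once we show

$$\kappa\le e^{4/(SD)}\big(\Lambda+\log(2/D)\big).\tag{8}$$

We may assume that $\kappa>0$.

**Step 3: continuation to the real axis.** On the half-strip $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le S/4$, consider the bounded analytic function

$$U(z)=\frac{u(z)}{2e^\Lambda}\exp\big(\kappa e^{-2\pi z/S}\big).$$

On the horizontal sides, $e^{-2\pi z/S}$ is purely imaginary, so $|U|\le1$. On the vertical side, $|U|\le e^{-\kappa}e^\kappa=1$ by Step 2. The Phragmén–Lindelöf principle gives $|U|\le1$ throughout. Since $|u(-t)|=|u(t)|$ for real $t$,

$$|u(t)|\le2e^\Lambda\exp\big(-\kappa e^{-2\pi|t|/S}\big).\tag{9}$$

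**Step 4: a frequency at which $u$ is large.** Let $T=2/(\pi D)$. Then $\mu(|t|>T)\le1/(\pi T)=D/2$. Since $|u|\le2$ on $\mathbb R$, (3) gives

$$D\le\tfrac12\max_{|t|\le T}|u(t)|+\tfrac D2.$$

Thus $|u(t)|\ge D$ for some $|t|\le T$. Substituting this into (9) proves (8). ∎

### A.6 Proof of Theorem 3

We first give a construction common to the three cases.

**Definition A.1.** Let $T\ge1$ and $0<\ell\le10^{-6}/T$. A *$(T,\ell)$-envelope* is a continuous even function $V\ge0$ with $V(0)=1$ and $\int V(y)\cosh(y/2)\,dy\le T$, whose transform $v(z)=\frac1{2\pi}\int e^{izy}V(y)\,dy$ is non-negative on $\mathbb R$ and satisfies

$$\int_{|t|\ge T}|v(t+is)|\,dt\le\ell\qquad\text{for }s\in\{0,\pm\tfrac12\}.$$

By Fourier inversion, $v$ is then a probability density on $\mathbb R$, and $V\le1$.

**Lemma A.2.** *Let $V$ be a $(T,\ell)$-envelope and $D=1/(1000T)$. There are two symmetric mechanisms with the following properties.*

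1. *Both directed divergences are at least $D$.*
2. *For every even $N$, $\Delta_N\le5\ell/D^2$.*
3. *Their privacy losses lie in the support of $V$, and for $S\ge1/2$ both spectra satisfy*

$$\varphi(iS)\le1+\frac4T\big(S^2-\tfrac14\big)\int V(y)\cosh(Sy)\,dy.\tag{10}$$

*Proof.* **Construction.** The Fejér density $F(y)=(1-\cos Ty)/(\pi Ty^2)$ has Fourier transform $(1-|t|/T)_+$. Put $b=FV$. For $|\operatorname{Im}z|\le1/2$, its transform is

$$A(z)=\int e^{izy}b(y)\,dy=\int_{-T}^T\Big(1-\frac{|\tau|}T\Big)v(z-\tau)\,d\tau.$$

Hence $A\ge0$ on $\mathbb R$, and

$$\int_{-2T}^{2T}A(t)\,dt\ge T(1-\ell),\qquad|A(t+is)|\le\ell\quad\text{for }|t|\ge2T,\ s\in\{0,\pm\tfrac12\}.\tag{11}$$

Let $Z=\int b(y)\cosh(y/2)\,dy$. As $b\ge0$, the maximum of $A$ on $\mathbb R$ is $A(0)$, so $Z\ge A(0)\ge(1-\ell)/4$. The bounds $y^2F(y)\le2/(\pi T)$ and $\cosh(y/2)-1\le y^2\cosh(y/2)/8$ give $Z\le1+1/(4\pi)<1.08$.

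Set $\Omega=6T$ and $B(z)=\frac12\big(A(z-\Omega)+A(z+\Omega)\big)$, which is the transform of $b(y)\cos\Omega y$. The number

$$\beta=B(i/2)=\int b(y)\cos(\Omega y)\cosh(y/2)\,dy$$

is real, and $|\beta|\le\ell$ by (11). In particular, $Z$ and $Z\pm\beta$ all exceed $1/5$. Define

$$dw_\pm(y)=\frac{b(y)(1\pm\cos\Omega y)}{Z\pm\beta}\,dy.$$

These measures are non-negative, even and normalised. Let $\mathcal M$ and $\widetilde{\mathcal M}$ be the mechanisms given by $w_+$ and $w_-$. Their spectra are $\varphi_\pm=(A\pm B)/(Z\pm\beta)$. Since $|\varphi_\pm|\le1$ on $\mathbb R$,

$$\Big|\varphi_\pm-\frac{A\pm B}Z\Big|=\frac{|\beta\varphi_\pm|}{Z}\le5\ell.\tag{12}$$

**Property 1.** By (2), (12) and evenness, $g_1(x)$ is within $10\ell$ of $\frac2Z\int A(t-\Omega)\cos(tx)\,d\mu(t)$. By (11), restricting this integral to $[4T,8T]$ changes it by at most another $10\ell$. Also,

$$J:=\frac2Z\int_{4T}^{8T}A(t-\Omega)\,d\mu(t)\ge\frac2{1.08}\cdot\frac{T(1-\ell)}{2\pi(64T^2+1/4)}\ge\frac1{230T}.$$

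Thus $g_1(0)\ge J-20\ell$. At $x_1=\pi/(6T)$, we have $\cos(tx_1)\le-1/2$ on $[4T,8T]$, so $g_1(x_1)\le-J/2+20\ell$. Since $2\cosh(x_1/2)<2.07$, each directed divergence is at least

$$\frac1{2.07\,T}\Big(\frac1{460}-2\cdot10^{-5}\Big)>\frac1{1000T}=D.$$

**Property 2.** By (11), $A(t)\le\ell$ for $|t|\ge2T$, and $B(t)\le\ell$ for $|t|\le2T$. Both functions are non-negative, so $|A+B|-|A-B|=2\min\{A,B\}\in[0,2\ell]$. Together with (12), this gives

$$\big||\varphi_+|-|\varphi_-|\big|\le20\ell\quad\text{on }\mathbb R.$$

The divergence from the perfectly private mechanism to any mechanism is half of the latter's total variation distance $\mathsf{TV}$ (Kaissis et al., 2024, Section 3.4). The perfectly private mechanism has the largest Bayes error at every prior. Property 1 therefore implies $\mathsf{TV}\ge2D$ for both mechanisms.

Now $\varphi_\pm(0)$ is the Bhattacharyya coefficient, so Le Cam's inequality $\varphi_\pm(0)^2\le1-\mathsf{TV}^2$ gives $|\varphi_\pm|\le\gamma:=1-2D^2$ on $\mathbb R$. For even $N$,

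$$|\varphi_+^N-\varphi_-^N|\le20\ell\,N\gamma^{N-1}\le\frac{20\ell}{1-\gamma}=\frac{10\ell}{D^2}.$$

Equation (3) yields $\Delta_N\le5\ell/D^2$.

**Property 3.** The claim about supports is immediate. For $S\ge1/2$, differentiating with respect to $S^2$ shows that

$$\cosh(Sy)-\cosh(y/2)\le\tfrac12\big(S^2-\tfrac14\big)y^2\cosh(Sy).$$

The densities of $w_\pm$ are at most $10b(y)\le20V(y)/(\pi Ty^2)$. Integrating the last display against $w_\pm$ gives (10). ∎

We now prove the theorem. Put $T=1/(1000D)$, which is large when $D$ is small. In each case below, $\int V\cosh(y/2)\,dy$ stays bounded and $T\ell\to0$ as $T\to\infty$. The size requirements of Definition A.1 therefore hold for large $T$.

**Case 1: RDP at one order.** Let $p(z)$ be $\exp(-\cosh z)$, normalised to be a probability density on $\mathbb R$. Let $E(y)=\int e^{ity}p(t)\,dt$, which is real and even. With $C$ denoting absolute constants,

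$$|p(t+is)|\le C\exp(-e^{|t|}/4)\qquad\text{for }|s|\le1,\tag{13}$$

because $\operatorname{Re}\cosh(t+is)=\cosh t\cos s$ and $\cos1>1/2$. Shifting the contour of integration gives $|E(y)|\le Ce^{-|y|}$.

Take $V(y)=E(qy)^2$. Then $V(y)\le Ce^{-2q|y|}$ and

$$v(z)=\frac1q\int p(z/q-\tau)\,p(\tau)\,d\tau .$$

If $|t|\ge T$, then $|t/q-\tau|$ or $|\tau|$ is at least $T/(2q)$. By (13), we can take

$$\ell=C\exp\big(-e^{T/(2q)}/4\big).$$

For $S=q-1/2$, the integral in (10) is finite and independent of $T$. Hence $\mathsf D_q=\log\varphi(iS)/(q-1)$ tends to zero as $T\to\infty$. Both mechanisms therefore satisfy $(q,\rho)$-RDP for large $T$.

**Case 2: zCDP.** Take $V(y)=e^{-y^2/(2\rho)}$, so that $v(z)=\sqrt{\rho/(2\pi)}\,e^{-\rho z^2/2}$. The Gaussian tail bound allows

$$\ell=2e^{\rho/8}e^{-\rho T^2/2}.$$

For any order $q'>1$, put $S=q'-1/2$ and $h=S^2-1/4=q'(q'-1)$. Once $T$ is so large that $4\sqrt{2\pi\rho}\,e^{\rho/8}/T\le\rho/2$, inequality (10) gives

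$$\varphi(iS)\le1+\tfrac{\rho h}2\,e^{\rho h/2}\le e^{\rho h}.$$

Thus $\mathsf D_{q'}\le\rho q'$ at all orders simultaneously.

**Case 3: pure DP.** Let $a=4/T$ and $n=\lfloor\varepsilon T/8\rfloor$, with $T$ so large that $T\ge4$ and $n\ge1$. Let $V$ be the density of a sum of $2n$ independent uniform variables on $[-a,a]$, divided by its value at $0$. Its support lies in $[-\varepsilon,\varepsilon]$, so both mechanisms satisfy $\varepsilon$-DP. Its transform is

$$v(z)=\frac1I\Big(\frac{\sin az}{az}\Big)^{2n},\qquad I=\int\Big(\frac{\sin at}{at}\Big)^{2n}dt\ge\frac T2(0.84)^{2n},$$

where the lower bound comes from $|t|\le1/a$. For $|s|\le1/2$, we have $|\sin(a(t+is))|\le\cosh(a/2)<1.2$. Therefore

$$\int_{|t|\ge T}|v(t+is)|\,dt\le\frac1I\int_{|t|\ge T}\Big(\frac{0.3\,T}{|t|}\Big)^{2n}dt\le4\Big(\frac{0.3}{0.84}\Big)^{2n}\le4e^{-2n}.$$

We can thus take $\ell=4e^{2-\varepsilon T/4}$.

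In each case, Lemma A.2 gives both directed divergences at least $D$ and $\sup_{N\text{ even}}\Delta_N\le5\ell/D^2$. Substituting $T=1/(1000D)$ proves the three bounds for small $D$, for instance with $c=10^{-7}$. ∎

### A.7 Proof of Corollary 2

The upper bounds on $\omega_N$ in the last three rows of the table are Theorem 3. For the first row, use its first case with $q=2$ and $\rho=1$.

The lower bounds in the first, third and fourth rows are (4) and (5). For the second row, apply Theorem 2 with $S=q-1/2$, which is admissible for small $D$. Then $\Lambda\le(q-1)\rho$ and $e^{4/(SD)}\le e^{8/(qD)}$.

The bound which is uniform in even $N$ combines Proposition 1, the same instance of Theorem 3 with $q=2$ and $\rho=1$, and (4). ∎
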